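# The Exact Low-Rate Limit of Plain Message Passing for LDGM Lossy Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-passing encoders for Low-Density Generator-Matrix (LDGM) codes rely on decimation or on some other form of feedback. We ask how close they can come to the rate-distortion curve of the binary symmetric source without it. Call an encoder *plain* if each code-bit is the sign of a sum of extrinsic messages, the messages being otherwise arbitrary. We determine the best performance of plain encoders on locally tree-like codes in the limit of low rate $R$. Their distortion $D$ obeys $(1-2D)^2\le(\mathrm{Si}(\pi/2)+o(1))R$ as $R\to0$, where $\mathrm{Si}$ is the sine integral. This bound is uniform in the degrees, the structure of the graph and the number of iterations, provided the iterations see tree neighborhoods. Shannon's curve has $2\ln2$ in place of $\mathrm{Si}(\pi/2)$, so at every sufficiently small rate these encoders spend at least $1.1\%$ more rate than necessary. We also give an explicit plain encoder for the spatially coupled ensembles of Aref, Macris and Vuffray. It approaches the bound when the degree, window and chain are large and the rate is then taken small. The optimal low-rate efficiency is therefore $\mathrm{Si}(\pi/2)/(2\ln2)=0.98879\ldots$

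## I. Introduction

Sparse graph codes serve both channel coding and lossy compression, but the algorithms used for the two tasks differ. A channel decoder exchanges extrinsic messages, adds them up at each bit and outputs the sign. On spatially coupled codes this suffices to approach capacity [1]. For compression with LDGM codes [2], optimal encoding approaches the Shannon curve as the degrees grow [3], [4], yet the same simple algorithm is found to be ineffective. Practical encoders add feedback, in the form of an inertia term [5] or of decimation [4], [6]–[8].

Aref, Macris and Vuffray [9] combined Belief Propagation (BP) and decimation with spatial coupling. Their simulations come close to the Shannon curve without any optimization of the degrees. They also argue that BP cannot do without decimation. Their Theorem 2 is a rigorous statement in this direction: on the uncoupled Poisson ensemble, at fixed temperature and large check degree, the BP messages converge to zero.

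That theorem concerns one update rule and one ensemble. It leaves open whether better messages on a better graph could make decimation superfluous. The known converse bounds for LDGM codes [10], [11] cannot decide this, because they apply to all encoders and their gap vanishes as the degrees grow.

We answer the question at low rates. We keep two features of a channel decoder: messages are extrinsic, and the decision is the sign of their sum. Everything else is free. On locally tree-like codes such encoders remain bounded away from the Shannon curve at every sufficiently small rate, whatever the degrees. The loss is small, however. On the ensembles of [9], a suitable message-passing rule uses a fraction of the rate approaching $98.88\%$, and we show that this constant is exact. We make no claim at rates that are not small.

The construction borrows the incremental message passing of Montanari [12] and of El Alaoui, Montanari and Sellke [13], [14], in which each iteration adds a fresh increment to a martingale. Running different types of variables on different schedules is an idea from the work of Huang and Sellke on multi-species models [15]. The final decision in [12]–[14] is not a sum over neighbors, so those algorithms are not plain. The closest plain algorithms that we know of are the Gaussian wave algorithms for MaxCut [16], [17]. Read as encoders for checks of degree two, they have low-rate efficiency $4/(\pi^2\ln2)\approx0.585$.

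Section II defines the codes and the class of encoders. Section III describes the new encoder. Section IV states the two theorems and explains where the constant comes from. Section V lists open questions. The converse is proved in Appendices A–C, and the encoder is analyzed in Appendix D.

## II. LDGM Codes and Plain Encoders

### A. Codes and Distortion

We write bits as signs. An LDGM code is a bipartite graph with $N$ checks and $M$ code-bits, and its rate is $R=M/N$. The neighbors of a node $v$ form the set $\partial v$. Check $a$ holds a source symbol $J_a$, and these symbols are independent and uniform on $\{\pm1\}$.

An encoder chooses $\sigma\in\{\pm1\}^M$, and $J_a$ is reconstructed as $\prod_{i\in\partial a}\sigma_i$. The expected Hamming distortion $D$ satisfies

$$1-2D=\frac1N\sum_a c_a,\qquad c_a=\mathbb E\Big[J_a\prod_{i\in\partial a}\sigma_i\Big].$$

The rate-distortion function is $1-h_2(D)$, where $h_2$ is the binary entropy. As $D\to1/2$,

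$$1-h_2(D)=(1+o(1))\frac{(1-2D)^2}{2\ln2}.\tag{1}$$

The constant that will replace $2\ln2=1.38629\ldots$ is

$$\Lambda=\mathrm{Si}(\pi/2)=\int_0^{\pi/2}\frac{\sin y}{y}\,dy=\int_0^1\frac{d\tau}{\arccos\tau}=1.37076\ldots\tag{2}$$

### B. The Spatially Coupled Ensemble

The ensemble LDGM$(l,R,L,w,n)$ of [9] has $n$ checks at each position $1,\dots,L$ and $Rn$ code-bits at each position $1,\dots,L+w-1$. A check at position $c$ picks $l$ neighbors independently and uniformly from positions $c,\dots,c+w-1$. The actual rate is $R_{\rm cou}=R(1+\frac{w-1}{L})$.

### C. Plain Encoders

Each node has independent private randomness. The *data* of a node consist of this randomness and, for a check, its source symbol. Let $\mathcal B(v,r)$ be the subgraph induced by the nodes within distance $r\ge1$ of $v$. If $\mathcal B(i,r)$ is a tree, then removing $i$ leaves one *branch* for each $a\in\partial i$.

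An encoder is **plain of depth $r$** if, whenever $\mathcal B(i,r)$ is a tree,

$$\sigma_i=\operatorname{sign}S_i,\qquad S_i=Y_{0\to i}+\sum_{a\in\partial i}Y_{a\to i}.\tag{3}$$

Here $Y_{0\to i}$ is a real function of the data of $i$, and $Y_{a\to i}$ is a real function of the data in the branch of $a$. Ties are broken by a fair coin. These functions may depend on the edge and on the whole graph.

We call a check $a$ *good* if $\mathcal B(a,r+1)$ is a tree. Let $\omega_r$ be the fraction of checks that are not good. In the ensemble above, $\omega_r\to0$ in probability as $n\to\infty$.

The class contains BP and min-sum with any random local initialization and any predetermined schedule of temperatures, damping factors and stopping times. It also contains randomized rounding of the BP marginals, by taking $Y_{0\to i}$ logistic. It excludes decimation and inertia, which return the total bias of a code-bit to its neighbors.

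Some restriction on the final decision is needed to obtain a meaningful class. An extrinsic message can carry all the data of its branch, so arbitrary decisions would allow every local algorithm.

## III. A Plain Encoder for the Coupled Ensemble

### A. The Schedule

For $p\in[0,1]$, define $F(p)\in[0,1]$ by $\mathrm{Si}(\pi F/2)=(1-p)\Lambda$. Let $p(x)$, $x\in\mathbb R$, solve $p'=pF(p)$ with $p(0)=1/2$. Put $f(x)=F(p(x))$ and $\tau(x)=\cos(\pi f(x)/2)$. Both $p$ and $\tau$ increase strictly from $0$ to $1$. Differentiating the equation for $F$ gives $\tau'=\frac\pi2\Lambda fp'$, and hence

$$p(x)=\exp\Big(-\int_x^\infty f\Big),\qquad \tau'p=\frac\pi2\Lambda\,(p')^2.\tag{4}$$

Fix $A\ge1$ and an integer $K\ge1$. Let $s_*=\lfloor2AK\rfloor$ and $x_s=-A+s/K$. For integers $s$, set

$$T(s)=\begin{cases}0,&s\le0,\\ \tau(x_s),&1\le s\le s_*,\\ 1,&s>s_*,\end{cases}\qquad Q(s)=\frac2\pi\arcsin T(s).$$

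Take $l\ge2$ and $w=Kl>s_*$, and define

$$\Pi(s)=\Big(\frac1w\sum_{y=0}^{w-1}Q(s-y)\Big)^{l-1},\qquad \Omega(s)=\frac lw\big(\Pi(s+w-2)-\Pi(s-2)\big).$$

For $1\le s\le s_*$ we have $\Omega(s)>0$, and we define the gains

$$\alpha_s=\sqrt{R\,(T(s)-T(s-1))/\Omega(s)}.$$

Finally, let $\mu_s(y)=\mathbb E\operatorname{sign}(y+\sqrt{1-T(s)}\,G)$, where $G$ is standard Gaussian.

### B. Message-Passing Equations

All messages are zero for $t\le0$. At iteration $t$, a code-bit $i$ at position $z_i$ has local time $s=t-z_i$ and draws a private standard Gaussian $G_i^t$. It is *active* if $w\le z_i\le L$ and $1\le s\le s_*$. The updates are

$$h_{i\to a}^t=h_{i\to a}^{t-1}+\begin{cases}\alpha_s\sum_{b\in\partial i\setminus a}\big(P_{b\to i}^{t-1}-P_{b\to i}^{t-2}\big)&\text{if $i$ is active},\\[2pt] \sqrt{T(s)-T(s-1)}\;G_i^t&\text{otherwise},\end{cases}$$

$$P_{a\to i}^t=J_a\prod_{j\in\partial a\setminus i}\mu_{t-z_j}\big(h_{j\to a}^t\big).\tag{5}$$

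The bias $h_i^t$ obeys the first recursion with the sum taken over all of $\partial i$. After $L+2w$ iterations, all code-bits are set at once to the signs of their biases.

No total bias ever enters a message, so the encoder is plain. Each iteration takes time linear in the number of edges.

## IV. Two Theorems and Discussion

The first theorem is the converse. Its threshold $R_0$ does not depend on the code or on the depth.

**Theorem 1.** *For every $\epsilon>0$ there is $R_0>0$ such that every plain encoder of any depth $r$, on any LDGM code of rate $R\le R_0$, satisfies*

$$1-2D\le\sqrt{(\Lambda+\epsilon)R}+\omega_r.$$

The second theorem shows that the constant cannot be lowered.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are $A$, $K$ and $l_0$ with the following property. Let $l\ge l_0$, $w=Kl$ and $L\ge Kw$. For all sufficiently small $R$, depending on these parameters, the encoder (5) on LDGM$(l,R,L,w,n)$ satisfies*

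$$\lim_{n\to\infty}(1-2D)\ge\sqrt{(\Lambda-\epsilon)R_{\rm cou}},$$

*where $D$ is also averaged over the ensemble.*

Let $D_{\rm pl}(R)$ be the infimum of the limiting distortions of plain encoders along sequences of codes with limiting rate at most $R$ and $\omega_r\to0$. The degrees and the depth may vary along the sequence. The two theorems and (1) give the following.

**Corollary 3.**

$$\lim_{R\to0}\frac{1-h_2(D_{\rm pl}(R))}{R}=\frac{\mathrm{Si}(\pi/2)}{2\ln2}=0.98879\ldots$$

*In particular, $R\ge1.011\,\big(1-h_2(D_{\rm pl}(R))\big)$ for all sufficiently small $R$.*

We now explain the constant informally. Reveal the data around a code-bit in order of distance. At low rate the useful part of the sum (3) is nearly Gaussian. Once a fraction $\tau$ of its variance is known, the remaining variance of $\sigma_i$ is $u=\frac2\pi\arccos\tau$. The mean response of $\sigma_i$ to a small message is $\sqrt{2/\pi}$ at all times.

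A check gains correlation through whichever of its code-bits is determined last, and at most one of them can be last. The Cauchy–Schwarz inequality turns this observation into a budget of $\frac2\pi\int d\tau/u=\Lambda$ per code-bit for $\sum_a c_a^2$. The schedule (4) is the case of equality, and spatial coupling allows every position in the bulk to follow it.

The proof must overcome two obstacles. Arbitrary messages need not be small, and a check of large degree can influence many code-bits at once. We handle the first with a concentration function inequality. For the second we combine an entropy budget with a reduction to boundedly many code-bits per check.

## V. Conclusion

On locally tree-like codes at low rate, an encoder that operates like a channel decoder cannot reach the Shannon curve. With spatial coupling it can come within about one percent of it in rate. Closing the remaining gap on these codes requires feedback or a non-additive decision.

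Several questions remain. We expect a positive gap at every rate below one, but our argument uses the weakness of typical messages and does not prove this. We have not computed $R_0$, and we have not studied the encoder (5) at moderate rates. Theorem 1 also says nothing about encoders that iterate long enough to see cycles around most checks.

## Appendix A. Linearization at a Code-Bit

In Appendices A–C, $C$ denotes an absolute constant that may change from line to line, and information is measured in nats.

We may assume that $\mathbb P(S_i=0)=0$. To see this, add to each $Y_{0\to i}$ an independent Gaussian whose variance tends to zero. The distortion converges to that of the original encoder, and the bound of Theorem 1 does not depend on the variance.

Fix a code-bit $i$ such that $\mathcal B(i,r)$ is a tree. Let $\mathcal F_i^t$ be generated by the data in $\mathcal B(i,\min(t,r))$, and put

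$$u_i(t)=1-\mathbb E\big[\mathbb E[\sigma_i\mid\mathcal F_i^t]^2\big].$$

**Lemma 4.** *For every $\eta\in(0,1)$ there is a constant $B=B(\eta)$ such that, for each $a\in\partial i$, one can write*

$$\sigma_i=\phi_a+\psi_a\xi_a+\varrho+\varrho_a'+\varrho_a''\tag{6}$$

*with the following properties.*

1. *The variables $\phi_a\in[-1,1]$ and $\psi_a\in[0,1]$ are functions of the data outside the branch of $a$. The variable $\xi_a$ is a bounded function of the data in that branch.*
2. *The term $\varrho$ does not depend on $a$, and $\mathbb E\varrho^2\le\eta$. Moreover $\sum_a\mathbb E\varrho_a'^2\le\eta$, $|\varrho_a''|\le2$ and $\sum_a\mathbb P(\varrho_a''\ne0)\le B$.*
3. *Let $v_a(t)=\operatorname{Var}\mathbb E[\xi_a\mid\mathcal F_i^t]$. There are numbers $\Gamma_a\ge\max(\mathbb E\psi_a,1/B)$ such that*

$$\sum_{a\in\partial i}\sum_{t\ge0}\frac{\Gamma_a^2\,(v_a(t+1)-v_a(t))}{u_i(t)+\eta}\le\Lambda+\eta.\tag{7}$$

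*Proof.* We drop the index $i$ and let $a$ range over $\partial i\cup\{0\}$. The summands $Y_a$ of $S$ are independent. Let $\phi(y)=\mathbb E\operatorname{sign}(y+G)$.

**Step 1: the scale.** As $\lambda$ runs from $0$ to $\infty$, the quantity $\mathbb E(\sigma-\phi(S/\lambda))^2$ runs continuously from $0$ to $1$. Rescale the messages so that $\varrho=\sigma-\phi(S)$ has $\|\varrho\|_2=\eta/4$. Then $\mathbb P(|S|\le\lambda_0)\ge\eta^2/32$ for some $\lambda_0=\lambda_0(\eta)\ge1$.

Esseen's inequality [18] states that, if $\tilde Y_a$ is an independent copy of $Y_a$,

$$\sup_y\mathbb P(y\le S\le y+\lambda)\le C\Big(\sum_a\mathbb E\min\big\{1,(Y_a-\tilde Y_a)^2/\lambda^2\big\}\Big)^{-1/2}.$$

Apply it with $\lambda=2\lambda_0$, and fix each $\tilde Y_a$ at a value for which the expectation is no larger than its average. After subtracting these values, $S$ equals a constant plus $\sum_aY_a$, where

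$$\sum_a\mathbb E\min(1,Y_a^2)\le K_0=K_0(\eta).$$

Let $\nu\in(0,1)$ be small, depending only on $\eta$. We have $\int_0^12x\sum_a\mathbb P(|Y_a|>x)\,dx\le K_0$. Hence there is $x\in[\nu e^{-K_0/\nu},\nu]$ such that

$$x^2\sum_ap_a\le\nu,\qquad p_a=\mathbb P(|Y_a|>x).\tag{8}$$

**Step 2: the decomposition.** Put $X_a=S-Y_a$ and

$$\xi_a=Y_a\mathbf 1\{|Y_a|\le x\},\qquad\phi_a=\phi(X_a),\qquad\psi_a=\phi'(X_a),$$

$$\varrho_a'=\phi(X_a+\xi_a)-\phi_a-\psi_a\xi_a,\qquad\varrho_a''=\phi(S)-\phi(X_a+\xi_a).$$

Then (6) holds. Since $|\varrho_a'|\le\xi_a^2$, we have $\sum_a\mathbb E\varrho_a'^2\le\nu^2K_0$. The term $\varrho_a''$ vanishes unless $|Y_a|>x$. This proves properties 1 and 2, for $\nu$ small and $B=\nu^{-2}e^{2K_0/\nu}$.

**Step 3: Gaussian approximation.** Write $v_a=\operatorname{Var}\xi_a$, $v=\sum_av_a\le K_0$ and $v(t)=\sum_av_a(t)$. Fix $t$. Let $Y_a'$ be a conditionally independent copy of $Y_a$ given $\mathcal F^t$, and define $S'$ and $\xi_a'$ accordingly. The pairs $\mathbf Y_a=(Y_a,Y_a')$ are independent. The covariance matrix $\Sigma_a$ of $(\xi_a,\xi_a')$ has diagonal entries $v_a$ and off-diagonal entries $v_a(t)$.

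Let $E_a$ be the event that $|Y_a|\le x$ and $|Y_a'|\le x$. Define $\mathbf N_a$ to be $\mathbb E[\mathbf Y_a\mid E_a]$ on $E_a$ and $\mathbf Y_a$ elsewhere. One index at a time, replace $\mathbf Y_a$ by $\mathbf N_a+\mathbf G_a$, where $\mathbf G_a$ is an independent centered Gaussian with covariance $\Sigma_a$. Consider a test function whose derivatives of order at most three are bounded by $C$.

- The complement of $E_a$ has probability at most $2p_a$. On it, the replacement changes the conditional expectation by at most $Cx^2$.
- On $E_a$, the two vectors have the same mean. Their covariances differ by at most $Cx^2p_a$, and their third absolute central moments are at most $Cx(v_a+x^2p_a)$.

By Taylor's formula and (8), the total change is at most $C\nu(1+K_0)$. In the rest of this proof, $o(1)$ denotes a quantity that tends to zero with $\nu$ at fixed $\eta$, uniformly in the encoder and in $t$.

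Up to $o(1)$, we can thus replace $(S,S')$ by $(\mathsf n+W,\mathsf n'+W')$. Here $(\mathsf n,\mathsf n')$ is exchangeable, and $(W,W')$ is an independent centered Gaussian pair with variances $v$ and covariance $v(t)$. Put $V=v+1$, $\tau_t=v(t)/V$ and $\gamma=\mathbb E\phi'(S)$. Then

$$\gamma=\sqrt{\frac2{\pi V}}\;\mathbb Ee^{-\mathsf n^2/2V}+o(1),\qquad\text{so}\qquad\gamma^2V\le\frac2\pi\,\mathbb Ee^{-\mathsf n^2/V}+o(1).\tag{9}$$

For standard Gaussians $G,G'$ with correlation $\tau\ge0$, Plackett's identity [19] gives

$$1-\mathbb E[\operatorname{sign}(y+G)\operatorname{sign}(y+G')]=\frac2\pi\int_\tau^1\frac{e^{-y^2/(1+\rho)}}{\sqrt{1-\rho^2}}\,d\rho\ \ge\ \frac2\pi e^{-y^2}\arccos\tau.\tag{10}$$

The kernel $(y,y')\mapsto\mathbb E[\phi(y+W)\phi(y'+W')]$ is positive semidefinite. Its value at $(y,y')$ is therefore at most the mean of its values at $(y,y)$ and $(y',y')$. Using $\|\varrho\|_2=\eta/4$, then (10), then (9), we obtain

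$$\begin{aligned}u(t)+\eta/2&\ge1-\mathbb E[\phi(S)\phi(S')]\\&\ge\tfrac2\pi\,\mathbb Ee^{-\mathsf n^2/V}\arccos\tau_t-o(1)\\&\ge\gamma^2V\arccos\tau_t-o(1).\end{aligned}$$

For small $\nu$, it follows that $u(t)+\eta\ge\gamma^2V\arccos\tau_t$.

**Step 4: summation.** Since $1/\arccos$ is increasing, (2) gives

$$\sum_t\frac{\gamma^2(v(t+1)-v(t))}{u(t)+\eta}\le\sum_t\frac{\tau_{t+1}-\tau_t}{\arccos\tau_t}\le\Lambda.$$

Take $\Gamma_a=\mathbb E\psi_a+x$. We have $|\mathbb E\psi_a-\gamma|\le x+p_a$, so $\Gamma_a^2\le\gamma^2+C(x+p_a)$. Replacing $\gamma$ by $\Gamma_a$ adds at most

$$C\eta^{-1}\sum_a(x+p_a)v_a\le C\eta^{-1}\nu(K_0+1),$$

where we used $v_a\le x^2$ and (8). This is at most $\eta$ for small $\nu$. ∎

## Appendix B. Martingales at a Check

Fix a good check $a$ and label its neighbors $1,\dots,l$. The degree $l$ is arbitrary. Removing $a$ from $\mathcal B(a,r+1)$ leaves $l$ *sides*, where side $j$ contains code-bit $j$. We regard $a$ itself as side $0$ and put $\sigma_0=J_a$.

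Reveal the data in steps $s=1,\dots,s_{\max}$, grouped into rounds. Round $0$ has one step, which reveals side $0$. For $1\le t\le r+1$, round $t$ has $l$ steps, and the $k$-th of them reveals the data of side $k$ at distance $t$ from $a$. Let $k(s)$ be the side revealed at step $s$. We call the step *foreign* to every $j\ne k(s)$.

Let $\mathcal G_s$ be the resulting filtration, and write $\Delta_sX=\mathbb E[X\mid\mathcal G_s]-\mathbb E[X\mid\mathcal G_{s-1}]$. Define

$$m_j^s=\mathbb E[\sigma_j\mid\mathcal G_s],\qquad\delta_j^s=\Delta_s\sigma_j,\qquad d_j^s=\mathrm{KL}(m_j^s\,\|\,m_j^{s-1}),$$

where $\mathrm{KL}(y\|x)$ is the divergence between the laws on $\{\pm1\}$ with means $y$ and $x$. The information that the check passes to its neighbors is

$$I_a=\sum_s\sum_{j\ne k(s)}\mathbb Ed_j^s.$$

We abbreviate $\chi_a=\sqrt{I_a}+I_a$.

For $j\ge1$, let $\bar m_j^s$ be the conditional mean of $\sigma_j$ given only the part of side $j$ revealed by step $s$. These variables are independent for different $j$. Put $\bar u_j(s)=1-\mathbb E(\bar m_j^s)^2$. For $\kappa>0$, let $I_a^\kappa$ be the part of the sum $I_a$ with $j\ge1$ and $\bar u_j(s)<\kappa$.

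The steps of round $t$ that are foreign to $j$ reveal the data at distance $t+1$ from $j$ in the direction of $a$. During that round, the known part of side $j$ is $\mathcal F_j^t$-measurable. Hence

$$\bar u_j(s)\ge u_j(t)\qquad\text{for every step $s$ of round $t$.}\tag{11}$$

**Lemma 5.** *With sums over $a$ restricted to good checks, the following hold.*

1. *$\sum_aI_a\le M\ln2$ and $\sum_aI_a^\kappa\le M\sqrt\kappa$.*
2. *If $\varrho$ is a function of the data in $\mathcal B(j,r)$, then $\sum_{a\in\partial j}\sum_{s\text{ foreign to }j}\mathbb E(\Delta_s\varrho)^2\le\mathbb E\varrho^2$.*
3. *$\mathbb E|m_j^s-\bar m_j^s|\le2\sqrt{I_a}$ for all $j\ge1$ and all $s$.*

*Proof.* 1) The quantity $\mathbb Ed_j^s$ is the conditional mutual information between $\sigma_j$ and the new data. Conditioning on further data independent of the new data can only increase it. So the foreign steps of round $t<r$ contribute at most $I(\sigma_j;\mathcal N_a\mid\mathcal F_j^t)$, where $\mathcal N_a$ is the layer of the branch of $a$ at distance $t+1$ from $j$. Later rounds contribute nothing.

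The layers $\mathcal N_a$ are independent, so the sum over $a\in\partial j$ is at most $H(\sigma_j\mid\mathcal F_j^t)-H(\sigma_j\mid\mathcal F_j^{t+1})$. Summing over $t$ gives the first bound. By (11), only rounds with $u_j(t)<\kappa$ enter the second. The bound $H(\sigma_j\mid\mathcal F_j^t)\le\sqrt{u_j(t)}$ at the first such round completes the proof.

2) Use the orthogonal Hoeffding decomposition of $\varrho$ over sets of nodes. The increment $\Delta_s\varrho$ collects the sets whose last revealed nodes appear at step $s$. If that step is foreign to $j$, then the nodes of the set that are farthest from $j$ all lie in the branch of $a$. A set is therefore counted for at most one pair $(a,s)$.

3) Write $\sigma_j=\operatorname{sign}(X+Y)$, where $Y=Y_{a\to j}$ and $X$ depends only on side $j$. Let $\tilde Y$ be an independent copy of $Y$, and let $g(y)=\mathbb E\operatorname{sign}(X+y)$. By Jensen's inequality and the monotonicity of the sign,

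$$\begin{aligned}\mathbb E|m_j^s-\bar m_j^s|&\le\mathbb E|\operatorname{sign}(X+Y)-\operatorname{sign}(X+\tilde Y)|\\&=\mathbb E|g(Y)-g(\tilde Y)|\le\sqrt{2\operatorname{Var}g(Y)}.\end{aligned}$$

Pinsker's inequality gives $\operatorname{Var}g(Y)\le2I(\sigma_j;Y)$. The chain rule and the conditioning argument in 1) give $I(\sigma_j;Y)\le I_a$. ∎

The next lemma is a first-order expansion of $c_a$ whose error does not grow with the degree. For $j\ge1$, put $\zeta_j^s=0$ if $k(s)=j$, and otherwise

$$\zeta_j^s=\delta_{k(s)}^s\prod_{i\ne j,k(s)}m_i^{s-1}.$$

Products and sums over $i$ range over $0,\dots,l$. Also put

$$Z_j^s=\sum_{s'\le s}\zeta_j^{s'},\qquad\Theta_s=\exp\Big(-\frac14\sum_i\big(1-(m_i^s)^2\big)\Big).$$

**Lemma 6.**

1. *$\big|c_a-\sum_{j\ge1}\sum_s\mathbb E[\delta_j^s\zeta_j^s]\big|\le\sqrt2\,I_a$.*
2. *Let $\mathcal P$ be a set of pairs $(j,s)$ with $s\le s_1$ and $s$ foreign to $j$. For $0<\lambda\le1$,*
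$$\sum_{\mathcal P}\mathbb E|\delta_j^s\zeta_j^s|\le C\lambda\,\mathbb E\Theta_{s_1}+\frac C\lambda\sum_{\mathcal P}\mathbb Ed_j^s.$$
3. *$\|Z_j^s\|_4\le C$ and $\mathbb E\big|(Z_j^s)^2-\prod_{i\ne j}(m_i^s)^2\big|\le C\chi_a^{1/3}$.*

*Proof.* **Step 1: two pointwise inequalities.** The divergence $\mathrm{KL}(y\|x)$ is the first-order Taylor remainder of a function with second derivative $1/(1-x^2)$. Coordinates with $x=\pm1$ do not move and can be ignored.

On the segment from $x$ to $y$ we have $1-z^2\le1-x^2+2|y-x|$. Distinguishing whether $|y-x|$ exceeds $\lambda(1-x^2)$, we get

$$|y-x|\le\lambda(1-x^2)+\frac6\lambda\mathrm{KL}(y\|x),\qquad0<\lambda\le1.\tag{12}$$

Next, take the Hessian of $\prod_iz_i$ and multiply its $(i,k)$ entry by $\sqrt{(1-z_i^2)(1-z_k^2)}$. The squared Frobenius norm of the resulting matrix is twice the probability that exactly two of some independent events, with probabilities $1-z_i^2$, occur. Its operator norm is thus at most $\sqrt2$. Comparing Taylor remainders gives

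$$\Big|\prod_iy_i-\prod_ix_i-\sum_i(y_i-x_i)\prod_{k\ne i}x_k\Big|\le\sqrt2\sum_i\mathrm{KL}(y_i\|x_i).\tag{13}$$

**Step 2: bounds for one step.** Fix $s$. Write $k=k(s)$, $x_i=m_i^{s-1}$, $\delta_i=\delta_i^s$, $U=\sum_i(1-x_i^2)$ and $d^s=\sum_{i\ne k}d_i^s$.

From $e^y\ge1+y$ we get $\mathbb E[\Theta_s-\Theta_{s-1}\mid\mathcal G_{s-1}]\ge\frac14\Theta_{s-1}\mathbb E[\delta_k^2\mid\mathcal G_{s-1}]$. Therefore

$$\mathbb E\Big[\sum_{s_0<s\le s_1}\Theta_{s-1}(\delta_{k(s)}^s)^2\,\Big|\,\mathcal G_{s_0}\Big]\le4\,\mathbb E[\Theta_{s_1}\mid\mathcal G_{s_0}]\le4.\tag{14}$$

Let each $\pi_i$ be a product of the coordinates of $x$ with at most three of them omitted. Then $|\pi_i|\le e^{-(U-3)/2}$. Apply (12) with $\lambda|\delta_k|/2$ in place of $\lambda$, and separately with $\min(1,\sqrt{d^s})$. For any set $E$ of indices not containing $k$, this gives

$$|\delta_k|\sum_{i\in E}|\delta_i\pi_i|\le C\lambda\Theta_{s-1}\delta_k^2+\frac C\lambda\sum_{i\in E}d_i^s,\tag{15}$$

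$$\sum_{i\in E}|\delta_i\pi_i|\le C\big(\sqrt{d^s}+d^s\big).\tag{16}$$

Statement 2 follows from (14) and (15).

**Step 3: expansion of a product.** Let $\mathcal I$ be a set of indices containing $0$. Write $x_{\mathcal I}=\prod_{i\in\mathcal I}x_i$ and $\ell=\sum_{i\in\mathcal I\setminus k}\delta_i\,x_{\mathcal I\setminus\{i,k\}}$. The product $\prod_{i\in\mathcal I}m_i^s$ vanishes at $s=0$, because $\mathbb EJ_a=0$. By (13), its increment at step $s$ is

$$\begin{cases}\delta_kx_{\mathcal I\setminus k}+x_k\ell+\delta_k\ell+\mathrm{rem},&k\in\mathcal I,\\ \ell+\mathrm{rem},&k\notin\mathcal I,\end{cases}\qquad|\mathrm{rem}|\le\sqrt2\,d^s.\tag{17}$$

Take $\mathcal I=\{0,\dots,l\}$. The first two terms have mean zero. Also $\delta_k\ell=\sum_{j\ge1}\delta_j^s\zeta_j^s$, since $m_0$ moves only at its own step. Summing over $s$ proves statement 1.

**Step 4: statement 3.** We have $(\zeta_j^s)^2\le\min(4,C\Theta_{s-1}\delta_k^2)$. By (14), $\mathbb E[\sum_{s'\ge s}(\zeta_j^{s'})^2\mid\mathcal G_s]\le C$. Expanding the square then gives $\mathbb E(\sum_s(\zeta_j^s)^2)^2\le C$.

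The Burkholder–Davis–Gundy inequality [20] bounds the $L^p$ norm of a martingale started at zero by $C$ times that of its square function. We use it for $p=4$ and $p=1$. The case $p=4$ gives $\|Z_j^s\|_4\le C$.

Now apply (17) with $\mathcal I=\{0,\dots,l\}\setminus j$. The terms $\delta_kx_{\mathcal I\setminus k}$ add up to $Z_j^s$. The other terms fall into three groups.

- The terms $x_k\ell$ and $\ell$ are martingale differences. By (16) and the case $p=1$, their sum has $L^1$ norm at most $C\chi_a$.
- The terms $\delta_k\ell$ have total $L^1$ norm at most $C\chi_a$, by (14) and (15) with $\lambda=\min(1,\sqrt{I_a})$.
- The remainders have total $L^1$ norm at most $\sqrt2I_a$.

Thus $X=Z_j^s-\prod_{i\ne j}m_i^s$ satisfies $\|X\|_1\le C\chi_a$ and $\|X\|_4\le C$. Hölder's inequality gives $\|X\|_2\le C\chi_a^{1/3}$, and the claim follows. ∎

## Appendix C. Proof of Theorem 1

Fix $\epsilon\in(0,1)$. Put $\kappa=\epsilon^4$, choose an integer $q$ with $e^{-q\kappa/5}\le\epsilon^2$, and put $\eta=\epsilon^2/q$. Let $B$ be given by Lemma 4, and assume $R\le\epsilon^2$.

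Write $\langle\cdot\rangle=N^{-1}\sum_{a\text{ good}}$. Here $o(1)$ refers to $R\to0$ at fixed $\epsilon$, uniformly over codes and encoders. Lemma 5 gives $\langle I_a\rangle\le R$. By Jensen's inequality, $\langle\chi_a\rangle$ and $\langle\chi_a^{1/3}\rangle$ are $o(1)$.

We bound the sum in Lemma 6(1) in three steps. The first selects at most $q$ neighbors of each check. The second shows that the other neighbors contribute little. The third bounds the contribution of the selected ones.

**Step 1: the selected code-bits.** At a good check, consider the set $\{j\ge1:\bar u_j(s)\ge\kappa\}$. It decreases with $s$ and loses at most one element per step. Let $s_0\ge0$ be the first time at which it has at most $q$ elements, and let $\mathcal H$ be the set at that time. If there is no such time, let $s_0=s_{\max}$ and let $\mathcal H$ consist of any $q$ of its final elements.

In both cases $|\mathcal H|\le q$, with equality if $s_0\ge1$. Moreover $\bar u_j(s)<\kappa$ whenever $j\notin\mathcal H$ and $s>s_0$.

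**Step 2: the code-bits outside $\mathcal H$.** Suppose $s_0\ge1$. Bound $\Theta_{s_0}$ by keeping only the indices in $\mathcal H$, and replace $m_j$ by $\bar m_j$ using Lemma 5(3). Independence and the inequality $e^{-y/4}\le1-y/5$ on $[0,1]$ give

$$\mathbb E\Theta_{s_0}\le\prod_{j\in\mathcal H}\big(1-\bar u_j(s_0)/5\big)+Cq\chi_a\le\epsilon^2+Cq\chi_a.$$

Apply Lemma 6(2) to the steps $s\le s_0$ with $\lambda=\sqrt R/\epsilon$, and to the steps $s>s_0$ with $\lambda=\epsilon\sqrt R$. The information terms of the latter steps belong to $I_a^\kappa$. By Lemma 5(1),

$$\begin{aligned}\Big\langle\sum_{j\notin\mathcal H}\sum_s\mathbb E|\delta_j^s\zeta_j^s|\Big\rangle&\le C\frac{\sqrt R}\epsilon\big(\epsilon^2+o(1)\big)+C\epsilon\sqrt R+C\frac{\sqrt\kappa\,R}{\epsilon\sqrt R}\\&\le(C\epsilon+o(1))\sqrt R.\end{aligned}\tag{18}$$

**Step 3: the code-bits in $\mathcal H$.** Let $j\in\mathcal H$ and $Z_j=Z_j^{s_{\max}}$. Then $\sum_s\mathbb E[\delta_j^s\zeta_j^s]=\mathbb E[\sigma_jZ_j]$. The process $Z_j^s$ moves only at steps foreign to $j$, so it remains a centered martingale when we condition on all of side $j$.

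Insert the decomposition (6) of $\sigma_j$. The term $\phi_a$ depends only on side $j$ and contributes zero. By Lemma 6(3), the three remainders contribute at most

$$C\Big(\sum_{s\text{ foreign to }j}\mathbb E(\Delta_s\varrho)^2\Big)^{1/2}+C\|\varrho_a'\|_2+C\,\mathbb P(\varrho_a''\ne0)^{3/4}.$$

There are at most $qN$ pairs $(a,j)$ with $j\in\mathcal H$. Sum over them, using Hölder's inequality, Lemma 4(2) and Lemma 5(2), and divide by $N$. The result is at most

$$C\sqrt{q\eta R}+Cq^{1/4}(BR)^{3/4}\le(C\epsilon+o(1))\sqrt R.\tag{19}$$

It remains to bound $\mathbb E[\psi_a\xi_aZ_j]=\sum_s\mathbb E[\psi_a\,\Delta_s\xi_a\,\zeta_j^s]$. Put $b_j(s)=\mathbb E[\psi_a(Z_j^s)^2]$. The conditional martingale property gives $b_j(s)-b_j(s-1)=\mathbb E[\psi_a(\zeta_j^s)^2]$. Since $\psi_a\ge0$ is independent of $\Delta_s\xi_a$ and $\mathbb E\psi_a\le\Gamma_a$, for any $\theta>0$ we have

$$\mathbb E[\psi_a\,\Delta_s\xi_a\,\zeta_j^s]\le\frac{\Gamma_a^2\,\mathbb E(\Delta_s\xi_a)^2}{2\theta(\bar u_j(s)+\eta)}+\frac{\theta(\bar u_j(s)+\eta)}{2\Gamma_a}\big(b_j(s)-b_j(s-1)\big).\tag{20}$$

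Over round $t$, the quantities $\mathbb E(\Delta_s\xi_a)^2$ add up to $v_a(t+1)-v_a(t)$. By (11) and (7), the first terms of (20), summed over all steps and all pairs $(a,j)$, are at most $M(\Lambda+\eta)/(2\theta)$.

For the second terms, use Lemma 6(3) and bound the factors $(m_i^s)^2$ with $i\notin\mathcal H$ by one. Then use Lemma 5(3) and the independence of the sides. This gives

$$b_j(s)\le\Gamma_a\prod_{i\in\mathcal H\setminus j}(1-\bar u_i(s))+e_a,\qquad e_a=C\big(q\chi_a+\chi_a^{1/3}\big).$$

For $i\in\mathcal H$, let $\vartheta_i\in\{0,\dots,s_{\max}+1\}$ be independent random times with $\mathbb P(\vartheta_i>s)=\bar u_i(s)$ for $0\le s\le s_{\max}$. With the convention $b_j(-1)=0$,

$$\begin{aligned}\sum_s\bar u_j(s)\big(b_j(s)-b_j(s-1)\big)&=\mathbb E\,b_j(\vartheta_j-1)\\&\le\Gamma_a\,\mathbb P\big(\vartheta_j>\vartheta_i\text{ for all }i\in\mathcal H\setminus j\big)+e_a.\end{aligned}$$

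These events are disjoint for different $j$. Also $b_j(s_{\max})\le\Gamma_a+e_a$ and $\Gamma_a\ge1/B$. So at one check the second terms of (20) add up to at most $\frac\theta2(1+q\eta+2qBe_a)$.

Since $\langle e_a\rangle=o(1)$, the choice $\theta=\sqrt{\Lambda R}$ yields

$$\Big\langle\sum_{j\in\mathcal H}\mathbb E[\psi_a\xi_aZ_j]\Big\rangle\le\frac{(\Lambda+\eta)R}{2\theta}+\frac\theta2\big(1+\epsilon^2+o(1)\big)\le\big(\sqrt\Lambda+C\epsilon+o(1)\big)\sqrt R.\tag{21}$$

The error in Lemma 6(1) averages to at most $\sqrt2R$, and every check that is not good has $c_a\le1$. Adding (18), (19) and (21), we obtain

$$1-2D\le\big(\sqrt\Lambda+C\epsilon+o(1)\big)\sqrt R+\omega_r.$$

As $C$ is absolute and $\epsilon$ is arbitrary, this proves the theorem. ∎

## Appendix D. Proof of Theorem 2

As $n\to\infty$, a neighborhood of fixed depth converges in law to a tree. A code-bit at position $z\in[w,L]$ has a Poisson$(l/R)$ number of further checks, at independent uniform positions in $[z-w+1,z]$. The further neighbors of a check at position $c$ have independent uniform positions in $[c,c+w-1]$.

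The distortion converges to its value on this tree, where we now work. In Steps 1 and 2 we let $R\to0$ with all other parameters fixed.

**Step 1: the Gaussian limit.** We claim that, for a code-bit at position $z$, the process $(h_{i\to a}^t)_t$ converges in law to a centered Gaussian process with independent increments and variance $T(t-z)$. We argue by induction on $t$.

Suppose the claim holds up to time $t-1$. For the limiting process, $\mu_{t'-z}(h^{t'})$ is the conditional mean of the final sign. It is therefore a martingale, and its second moment is $Q(t'-z)$ by (10) with $y=0$. The functions involved are bounded and almost surely continuous at the limit. Hence, for a check at position $c$ and $t',t''\le t-1$,

$$\mathbb E[P^{t'}P^{t''}]\to\Pi(\min(t',t'')-c).\tag{22}$$

The active increments of $h_{i\to a}$ up to time $t$ form a compound Poisson vector of intensity $l/R$. Its summands have size $O(\sqrt R)$, and they are symmetric because of the factors $J_b$. By (22), its covariance matrix converges to a diagonal matrix. The entry at local time $s$ tends to

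$$\frac lR\,\alpha_s^2\,\frac1w\sum_{y=0}^{w-1}\big(\Pi(s-1+y)-\Pi(s-2+y)\big)=\frac{\alpha_s^2\,\Omega(s)}R=T(s)-T(s-1).$$

Expanding the characteristic function shows that the vector is asymptotically Gaussian. The inactive increments are independent Gaussians with the required variances. This proves the claim, and (22) holds at all times.

**Step 2: the correlation at a check.** Condition on the positions of the neighbors of a check $a$. Write $\sigma_j=\operatorname{sign}(X_j+Y_j)$, where $X_j$ is the final value of $h_{j\to a}$. If $w\le z_j\le L$, then

$$Y_j=\sum_{s=1}^{s_*}\alpha_s\big(P_{a\to j}^{z_j+s-1}-P_{a\to j}^{z_j+s-2}\big),$$

and otherwise $Y_j=0$. In all cases $|Y_j|=O(\sqrt R)$.

The variables $X_j$ are independent, and each contains an independent Gaussian of variance $1-T(s_*)>0$. So $g_j(y)=\mathbb E\operatorname{sign}(X_j+y)$ has bounded first and second derivatives. By Step 1, $g_j'(0)\to\sqrt{2/\pi}$.

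Expand $\prod_j\sigma_j$ in the differences $\sigma_j-\operatorname{sign}X_j$. A difference vanishes unless $|X_j|=O(\sqrt R)$. These events are independent and have probability $O(\sqrt R)$, so the terms with two or more differences contribute $O(R)$. The term with no difference contributes zero, since $J_a$ is independent of the $X_j$.

For the linear terms, $X_j$ is independent of the pair formed by $Y_j$ and $J_a\prod_{k\ne j}\operatorname{sign}X_k$. The latter product is the final message $P_{a\to j}^{\rm fin}$. Thus

$$c_a=\sum_jg_j'(0)\,\mathbb E\big[Y_jP_{a\to j}^{\rm fin}\big]+O(R).$$

Now use (22) and average over all positions. Each of the $L-w+1$ positions in $[w,L]$ contributes $\sqrt{2/\pi}\sum_s\alpha_s\Omega(s)+o(\sqrt R)$ to $L(1-2D)$. Consequently

$$\lim_{n\to\infty}(1-2D)=\frac{L-w+1}L\,(\mathcal V+o(1))\sqrt R,$$

$$\mathcal V=\sqrt{\frac2\pi}\sum_{s=1}^{s_*}\sqrt{(T(s)-T(s-1))\,\Omega(s)}.\tag{23}$$

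**Step 3: the value of the schedule.** Fix $A$ and $K$, and let $l\to\infty$ with $w=Kl$. For $1\le s\le s_*$ we have $\Pi(s-2)\le(s_*/w)^{l-1}\to0$. Since $Q(s')=1$ for $s'>s_*$,

$$\Omega(s)\to\frac1K\exp\Big(-\frac1K\sum_{s'=s-1}^{s_*}(1-Q(s'))\Big).$$

For $1\le s'\le s_*$ we have $1-Q(s')=f(x_{s'})$. Now let $K\to\infty$. Uniformly in $2\le s\le s_*$, the last exponential is at least $p(x_s)-o(1)$ by (4), and $K(T(s)-T(s-1))=\tau'(x_s)+o(1)$. The sum in (23) is thus bounded below by a Riemann sum, and (4) gives

$$\liminf_{K\to\infty}\lim_{l\to\infty}\mathcal V\ge\sqrt{\frac2\pi}\int_{-A}^A\sqrt{\tau'p}\;dx=\sqrt\Lambda\,\big(p(A)-p(-A)\big).$$

The right side tends to $\sqrt\Lambda$ as $A\to\infty$. For $L\ge Kw$, both $(L-w+1)/L$ and $R/R_{\rm cou}$ are at least $1-1/K$. Choosing $A$, then $K$, then $l_0$ large enough, and finally $R$ small enough, proves the theorem. ∎
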